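\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{myclaim}{Claim}
\newenvironment{claimproof}{\noindent\textit{Proof. }}{\hfill$\blacksquare$\par\medskip}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\peel}{\operatorname{peel}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\W}[1]{\ensuremath{\mathrm{W}[#1]}}
\newcommand{\plan}[2]{\langle #1,#2\rangle}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\newcommand{\Short}{\textnormal{\textsc{Short}}}
\newcommand{\prob}[4]{\begin{quote}\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{#3:} #4\end{quote}}

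\title{Scalable Local Search and Approximation for Single-Machine Scheduling with Few Product Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization for $n$ jobs with deadlines on one machine, where each job has one of $t$ product types and the setup times between types satisfy the triangle inequality. The known exact algorithms take $n^{t+\Oh(1)}$ time, and the known way to search all schedules obtained by moving $k$ jobs takes $n^{2k+1}$ time. We show that for small~$t$ the dependence on $n$ can be made almost linear for local search and for approximation, but presumably not for exact optimization.

First, in $t^{\Oh(k)}\cdot n\log n$ time we find a schedule that is at least as good as every feasible schedule within $k$ insertions or swaps of a given one. The search is permissive, that is, its output may lie outside this neighborhood. Second, for feasible instances we find in $f(t,\varepsilon)\cdot n^{1+o(1)}$ time a schedule that meets all deadlines and does not exceed the optimal makespan once the setups, and only the setups, are sped up by a factor of $1+\varepsilon$. Third, deciding feasibility exactly is \W{s}-hard in $t$ for every~$s$, even with unit processing times and unit setup times. Under the Exponential Time Hypothesis, the exponent of the exact algorithms is optimal up to a constant factor, and an approximation scheme as above must depend exponentially on~$1/\varepsilon$.
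\end{abstract}

\section{Introduction}

A machine that manufactures several types of products has to be set up anew whenever the type changes. Long runs of one type save setup time, but they make urgent orders of the other types wait. The basic model of this conflict is \textsc{Makespan Minimization} (MM): sequence jobs with processing times, deadlines, and product types on one machine so that no job is late and the last job finishes as early as possible.

MM is NP-hard. In applications, however, the number $t$ of types is often much smaller than the number $n$ of jobs. The injection molding machine studied by Balzereit, Gr\"uttemeier, Morawietz, Reinhardt, Windmann, and Wolf~\cite{B+24} has $t=8$, while their test instances have up to 300 jobs. Dynamic programming solves MM in $n^{t+\Oh(1)}$ time, which is of little help at this scale.

Balzereit et al.\ therefore proposed \emph{parameterized local search}: repeatedly look for a better schedule within distance $k$ of the current one. They obtained fixed-parameter algorithms for rearranging windows of $k$ consecutive jobs. For the \emph{insert distance} and the \emph{swap distance}, where jobs may travel arbitrarily far, they proved \W1-hardness and gave a brute-force algorithm with running time $n^{2k+1}$. Their reduction gives each job its own type, and they asked whether these two neighborhoods become tractable for the parameter $k+t$.

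This work addresses that question and the larger one behind it: when there are few types, what can be guaranteed in time close to linear in the number of jobs?

\paragraph{Related Work.}
Sequencing with deadlines and setups is NP-hard by a result of Bruno and Downey~\cite{BD78}, and strongly so even for sequence-independent setups~\cite{CNY03}. Dynamic programs that are polynomial for fixed $t$ go back to Monma and Potts~\cite{MP89}; see~\cite{GG97,B+24} for the bound $n^{t+\Oh(1)}$. To the best of our knowledge, it was not known whether $t$ can be removed from the exponent. For sequence-independent setups, Woeginger~\cite{W98} gave a polynomial-time approximation scheme in the delivery-time model. Its error is measured against the entire schedule, processing times included.

If setups cost money instead of time, one obtains changeover scheduling, which contains the offline sorting buffer problem with time reversed. That problem is NP-hard~\cite{CMSS10}. It has a constant-factor approximation for uniform costs~\cite{AR13} and a bicriteria approximation for metric costs~\cite{BCU12}. Unlike our algorithms, these run in polynomial time for unbounded~$t$.

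Marx and Schlotter~\cite{MS11} distinguish \emph{strict} local search, which must return a solution from the neighborhood, from \emph{permissive} local search, which may return any better solution. Gaspers et al.~\cite{GKO12} showed that the latter can be easier. Ganian et al.~\cite{GHKM26} bound the number of improving steps in terms of the number of distinct weights.

\paragraph{Our Contribution.}
As in~\cite{B+24}, we assume that the setup times satisfy the triangle inequality. They may be asymmetric. We prove three results.

\emph{Local search} (Section~\ref{sec:ls}). The insert and swap neighborhoods of radius $k$ can be searched permissively in $t^{\Oh(k)}\cdot n\log n$ time. Thus the number of types replaces the number of jobs in the base of the brute-force bound. This answers the question of~\cite{B+24} in its permissive form, which is the form that hill climbing needs. We make no claim about the strict form. From any feasible schedule, the complete climb to a local optimum takes $f(k,t)\cdot n^2\log n$ time.

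\emph{Approximation} (Section~\ref{sec:apx}). For a feasible instance, we find in $f(t,\varepsilon)\cdot n^{1+o(1)}$ time a schedule whose total setup time is at most $1+\varepsilon$ times the optimum, and in which each job is late by at most $\varepsilon$ times the \emph{setup} time spent before it. Processing times do not enter the error, and the running time does not depend on the ratios between setup times. For changeover costs, we get a $(1+\varepsilon)$-approximation that violates no deadline.

\emph{Hardness} (Section~\ref{sec:hard}). Even for unit processing times and unit setups, deciding feasibility is \W{s}-hard in $t$ for every $s$. So the first result is unlikely to follow from a fast exact algorithm, and the lateness in the second is unlikely to be avoidable. Under the Exponential Time Hypothesis (ETH), there is no exact algorithm with running time $f(t)\cdot n^{o(t)}$ and no approximation scheme as above with running time $f(t)\cdot 2^{o(1/\varepsilon)}\cdot n^{\Oh(1)}$.

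All three proofs build schedules greedily from the back. This rule is not new: with time reversed, it is the lazy rule for sorting buffers~\cite{RSW02,CMSS10}. Our results come from studying how the partial schedules produced by the rule compare with each other.

\section{Preliminaries}\label{sec:prelim}

For integers $a$ and $b$, we write $[a,b]$ for $\{a,\dots,b\}$. Let $J$ be a set of $n\ge4$ jobs and let $\T$ be a set of $t\ge2$ types. A job $j$ has a processing time $p_j\in\mathbb N_0$, a deadline $d_j\in\mathbb N_0$, and a type $\tau_j\in\T$. We set $p(U):=\sum_{j\in U}p_j$. The \emph{setup mapping} $\ell\colon\T\times\T\to\mathbb N_0$ satisfies $\ell(x,x)=0$ and $\ell(x,z)\le\ell(x,y)+\ell(y,z)$ for all types $x,y,z$.

A \emph{word} is a nonempty sequence $w=(x_1,\dots,x_m)$ of types. We let $s_r(w):=\sum_{h<r}\ell(x_h,x_{h+1})$ and call $\len(w):=s_m(w)$ the \emph{length} of~$w$. By the triangle inequality, deleting letters never increases the length. A \emph{schedule} is a permutation $\pi$ of $J$, and $s_r(\pi)$ and $\len(\pi)$ refer to its sequence of types. It is \emph{feasible} if
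\[
p_{\pi(1)}+\dots+p_{\pi(r)}+s_r(\pi)\le d_{\pi(r)}\qquad\text{for all }r\in[1,n].
\]
It is \emph{feasible for $\ell/\gamma$} if this holds with $s_r(\pi)/\gamma$ in place of $s_r(\pi)$. Lengths always refer to $\ell$. Since the makespan equals $p(J)+\len(\pi)$, our problem reads as follows.

\prob{Makespan Minimization (MM)}{A job set $J$ and a setup mapping $\ell$.}{Task}{Find a feasible schedule of minimum length, which we denote by $\OPT$.}

Running times count arithmetic operations and comparisons. For background on parameterized complexity and the ETH, see~\cite{C+15}.

\paragraph{Parameterized Local Search.}
An \emph{insertion} takes one job out of a schedule and puts it back elsewhere. A \emph{swap} exchanges two jobs. The insert (swap) distance of two schedules is the least number of insertions (swaps) that turn one into the other.

\prob{Permissive Insert LS MM}{An instance of MM, a schedule $\pi$ that need not be feasible, and an integer $k\ge1$.}{Task}{Find a feasible schedule that is no longer than any feasible schedule within insert distance $k$ of $\pi$, or correctly report that no feasible schedule lies within this distance.}

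\textsc{Permissive Swap LS MM} is defined analogously. A swap amounts to two insertions, so this problem reduces to the former by doubling~$k$.

\paragraph{Building Schedules Backwards.}
Fix a total order $\prec$ on $J$ by non-decreasing deadlines. We think of a set $U\subseteq J$ as the jobs that remain to be placed at the front of the schedule, and of a number $b$ as the setup time reserved for them. A job $j\in U$ is \emph{$b$-removable from $U$} if $d_j\ge p(U)+b$, that is, if it may be the last of these jobs.

The set $\peel_{x,b}(U)$ arises from $U$ by deleting the $\prec$-largest job of type $x$ for as long as this job is $b$-removable from the current set. Afterwards, no job of type $x$ is $b$-removable. A set is \emph{closed} if, for each type, it contains a $\prec$-initial segment of the jobs of that type. Peeling preserves closedness, and our algorithms store closed sets as $t$ counters.

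\begin{lemma}\label{lem:mono}
Let $U\subseteq U'$ and $b\le b'$. Let $V'$ arise from $U'$ by successively deleting jobs of type $x$, each $b'$-removable from the current set. Then $\peel_{x,b}(U)\subseteq V'$. In particular, $\peel_{x,b}(U)\subseteq\peel_{x,b'}(U')$.
\end{lemma}
\begin{proof}
Let $V:=\peel_{x,b}(U)$. Suppose that some job of $V$ is deleted from $U'$, and let $j$ be the first one. Just before, the current set contains $V$. Hence $d_j\ge p(V)+b$, so $j$ is $b$-removable from $V$, a contradiction.
\end{proof}

\begin{definition}
A \emph{plan} is a sequence $\sigma=((x_1,b_1),\dots,(x_m,b_m))$ of \emph{events}, each consisting of a type and a \emph{budget}. It is executed from right to left:
\[
\sigma(U):=\peel_{x_1,b_1}(\cdots\peel_{x_m,b_m}(U)\cdots).
\]
The values $s_r(\sigma)$ and $\len(\sigma)$ refer to the word $(x_1,\dots,x_m)$. For a word $w$ and a number $\alpha$, the plan $\plan w\alpha$ has the types of $w$ and the budgets $b_r=\alpha+s_r(w)$.
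\end{definition}

By Lemma~\ref{lem:mono}, shrinking $U$ or lowering budgets can only shrink $\sigma(U)$.

\begin{lemma}\label{lem:plan}
\begin{enumerate}
\item[a)] Let $\gamma\ge1$, and let $\sigma$ be a plan with $\sigma(J)=\emptyset$ and $s_r(\sigma)\le\gamma b_r$ for all~$r$. Then the jobs, in reverse order of deletion, form a schedule that is feasible for $\ell/\gamma$ and has length at most $\len(\sigma)$.
\item[b)] If $w$ is the word of a feasible schedule, then $\plan w0(J)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Let event $r$ delete the job $j$ from the set $V$. Then $V$ consists of $j$ and its predecessors in the schedule. By the triangle inequality, the setups before $j$ sum to at most $s_r(\sigma)$. Thus, under $\ell/\gamma$, the job $j$ completes by time $p(V)+b_r\le d_j$. For the last job, the same estimate bounds the length.

b) In a feasible schedule $\pi$, the job $\pi(r)$ is $s_r(\pi)$-removable from $\{\pi(1),\dots,\pi(r)\}$. Apply Lemma~\ref{lem:mono} for $r=n,\dots,1$.
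\end{proof}

Two equal adjacent letters of $w$ give identical events in $\plan w\alpha$. Merging them therefore changes neither the length nor the effect of the plan.

\section{Local Search in Insert and Swap Neighborhoods}\label{sec:ls}

In this section, we prove the following.

\begin{theorem}\label{thm:ls}
\textsc{Permissive Insert LS MM} and \textsc{Permissive Swap LS MM} can be solved in $t^{\Oh(k)}\cdot n\log n$ time.
\end{theorem}

The idea is to sweep over $\pi$ from right to left and to group partial solutions by \emph{what} they have changed, ignoring \emph{where}. There are only $t^{\Oh(k)}$ groups. Within a group it is better to make each change further to the left, and one member of the group is leftmost in all changes at once. It suffices to keep this member.

\paragraph{Scripts.}
Deleting or adding a letter alters at most three terms in the length of a word. Hence the length of a schedule within insert distance $k$ of $\pi$ differs from $\len(\pi)$ by a signed sum of at most $6k$ values of $\ell$. We try each of these $t^{\Oh(k)}$ candidate lengths. Fix one and call it~$B$.

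A \emph{configuration} $(i,U,c,b)$ consists of a pointer $i\in[0,n]$, a closed set $U$, a type $c$, and a budget $b$. The jobs $\pi(i+1),\dots,\pi(n)$ are called \emph{passed}. The initial configuration is $(n,J,\bot,B)$, where $\bot$ is a placeholder with $\ell(x,\bot):=0$ for all $x$. There are three kinds of \emph{moves}. The first two require $i\ge1$, and we write $j:=\pi(i)$.
\begin{itemize}
\item \emph{Skip}: Decrease $i$ by one.
\item \emph{Keep}: Set $b\gets b-\ell(\tau_j,c)$ and $c\gets\tau_j$. The move is allowed only if now $j\notin U$ or $j$ is $b$-removable from $U$. Delete from $U$ all jobs $j'\succeq j$ of type $\tau_j$, and decrease $i$ by one.
\item \emph{Insert $x$}, for $x\in\T$: Set $b\gets b-\ell(x,c)$, $c\gets x$, and $U\gets\peel_{x,b}(U)$.
\end{itemize}
A \emph{script} is a sequence of allowed moves from the initial configuration with at most $k$ skips and at most $k$ inserts. It is \emph{successful} if it ends with $i=0$, $U=\emptyset$, and $b=0$.

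\begin{lemma}\label{lem:script}
A successful script yields a feasible schedule of length at most $B$. Conversely, if a feasible schedule of length $B$ lies within insert distance $k$ of $\pi$, then there is a successful script.
\end{lemma}
\begin{proof}
Given a successful script, list the pairs $(c,b)$ after its keeps and inserts in reverse order. This is a plan $\plan w0$ with $\len(w)=B$. Every job deleted by a move is $b$-removable at that moment. For inserts, this holds by definition. A keep with $j\notin U$ deletes nothing, since $U$ is closed. Any other keep only deletes jobs with deadline at least $d_j\ge p(U)+b$. Lemma~\ref{lem:mono} now gives $\plan w0(J)=\emptyset$, and Lemma~\ref{lem:plan}~a) gives the schedule.

Conversely, let $\pi'$ be a schedule as in the statement. There is a set $X$ of at most $k$ jobs such that $\pi$ and $\pi'$ order $J\setminus X$ in the same way. Read both schedules from right to left. Skip each job of $X$ met in $\pi$, insert the type of each job of $X$ met in $\pi'$, and keep each job outside $X$. After $\pi'(r)$ has been read, we have $b=s_r(\pi')$ and, by induction, $U\subseteq\{\pi'(1),\dots,\pi'(r-1)\}$. Indeed, $\pi'(r)$ is $s_r(\pi')$-removable from every subset of $\{\pi'(1),\dots,\pi'(r)\}$ that contains it. So a keep is allowed, and neither a keep nor an insert leaves this job in $U$. The script is thus successful.
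\end{proof}

\paragraph{Signatures.}
We now separate the effect of the keeps from the effect of the inserts. At any point of a script, let $K$ be obtained from $J$ by deleting, for each job $j$ kept so far, all jobs $j'\succeq j$ of type $\tau_j$. Let $E_h$ be the set $U$ right after the $h$th insert, and let $E_0:=J$. A keep deletes the same jobs from $U$ and from $K$. Hence, as long as exactly $h$ inserts have been made,
\begin{equation}\label{eq:UKE}
U=K\cap E_h .
\end{equation}

Let $q_x$ be the number of passed jobs of type $x$ in $K$, and let $q:=(q_x)_{x\in\T}$. Then $i$ and $q$ determine $K$. If exactly $q_x$ jobs of type $x$ are passed, none of them was kept, and $K$ contains all jobs of type $x$. Otherwise, the $(q_x+1)$-st $\prec$-smallest passed job of type $x$ is the smallest kept one, and $K$ contains exactly the jobs of type $x$ below it. We write $K=K(i,q)$. Decreasing $i$ only adds passed jobs. Thus, whenever both sets are defined,
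\begin{equation}\label{eq:Kmono}
K(i,q)\subseteq K(i',q)\qquad\text{for }i\le i'.
\end{equation}

Let $\beta_i:=s_i(\pi)$ and $\beta_{n+1}:=\beta_n$. The \emph{class} at a point of a script is the triple $(q,\Delta,\hat c)$. Here $\Delta:=b-\beta_{i+1}$, and $\hat c:=*$ if the last move was a keep, while $\hat c:=c$ otherwise. After a keep we have $c=\tau_{\pi(i+1)}$. So the pointer and the class determine $K$, $b$, and $c$. Together with the next move, they also determine the next pointer and class, regardless of~$U$.

\begin{definition}
A move is \emph{quiet} if it is a keep that does not change the class, and \emph{loud} otherwise. The \emph{signature} of a script lists its loud moves, each with the class right after it. The \emph{position vector} lists the values of the pointer right after the loud moves. A \emph{$(\Sigma,i)$-script} is a script with signature $\Sigma$ and final pointer~$i$.
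\end{definition}

\begin{lemma}\label{lem:count}
There are $t^{\Oh(k)}$ signatures.
\end{lemma}
\begin{proof}
A move changes at most one entry of $q$. Only a skip can increase an entry, and only by one. So the absolute changes of $q$ sum to at most $2k$, and at most $k$ keeps change~$q$. A keep that directly follows a keep lowers both $b$ and $\beta_{i+1}$ by $\ell(\tau_{\pi(i)},\tau_{\pi(i+1)})$, so it changes neither $\Delta$ nor $\hat c$. At most $2k+1$ keeps do not directly follow a keep. Altogether, at most $5k+1$ moves are loud.

In each move, $\Delta$ changes by a difference of two values of $\ell$. Thus there are $t^{\Oh(1)}$ choices for a loud move, the new $\Delta$ and $\hat c$, and the affected entry of $q$. The amounts by which $q$ changes form a sequence of at most $5k+1$ integers whose absolute values sum to at most $2k$. There are $2^{\Oh(k)}$ such sequences.
\end{proof}

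\paragraph{The Structure of Scripts with Equal Signature.}
We compare position vectors componentwise.

\begin{lemma}\label{lem:exchange}
Let $P$ and $P'$ be $(\Sigma,i)$-scripts with position vectors $u\le u'$. Then the final set $U$ of $P$ is contained in that of $P'$. Every sequence of moves that extends $P'$ to a script also extends $P$ to a script, and it runs through the same pointers and classes.
\end{lemma}
\begin{proof}
Suppose the $h$th insert has position $v$ and leads to the class $(q,\Delta,x)$. This class is recorded in $\Sigma$. By~\eqref{eq:UKE},
\[
E_h=\peel_{x,\ \beta_{v+1}+\Delta}\bigl(K(v,q)\cap E_{h-1}\bigr).
\]
The values $\beta_{v+1}$ are non-decreasing in $v$. By~\eqref{eq:Kmono}, Lemma~\ref{lem:mono}, and induction on $h$, each set $E_h$ of $P$ is contained in the corresponding set of $P'$. Both scripts end with the same pointer and class, so~\eqref{eq:UKE} gives the first statement. Further moves preserve the inclusion, and a keep that is allowed for the larger set is allowed for the smaller one. Finally, $\Sigma$ determines the numbers of skips and inserts used so far.
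\end{proof}

\begin{proposition}\label{prop:least}
Let $\Sigma$ be a signature.
\begin{enumerate}
\item[a)] If $(\Sigma,i)$-scripts exist, then their position vectors have a least element $u(\Sigma,i)$.
\item[b)] If $i\le i'$ and both vectors exist, then $u(\Sigma,i)\le u(\Sigma,i')$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the number of entries of $\Sigma$. The empty signature is trivial. Otherwise, let $\Sigma^-$ be $\Sigma$ without its last entry. Let $\eta:=0$ if this entry is an insert, and $\eta:=1$ if not.

A $(\Sigma,i)$-script whose last loud move has position $v$ consists of a $(\Sigma^-,v+\eta)$-script, this move, and $v-i$ quiet moves. By Lemma~\ref{lem:exchange}, we may replace the first part by a least $(\Sigma^-,v+\eta)$-script. This gives a $(\Sigma,i)$-script with position vector
\[
\bigl(u(\Sigma^-,v+\eta),\,v\bigr),
\]
which is at most the original vector. By b) for $\Sigma^-$, the displayed vector is non-decreasing in $v$. Taking the smallest value $v(i)$ that occurs as the last position of a $(\Sigma,i)$-script proves~a).

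For b), it now suffices to show $v(i)\le v(i')$. Suppose that $v(i)>v(i')$. Since $v(i')\ge i'\ge i$, a least $(\Sigma,i)$-script then consists of a $(\Sigma,i')$-script followed by $i'-i$ quiet moves. By Lemma~\ref{lem:exchange}, we may replace the first part by a least $(\Sigma,i')$-script. We obtain a $(\Sigma,i)$-script with last position $v(i')<v(i)$, a contradiction.
\end{proof}

\paragraph{The Algorithm.}
We can now solve the search problem by dynamic programming.

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
For each candidate $B$, we fill a table that stores at most one script for each pair $(\Sigma,i)$. Initially it holds only the empty script. We visit the entries by decreasing $i$ and, for equal $i$, by increasing size of $\Sigma$. The script in the visited entry is extended by each of the at most $t+2$ possible moves. Each extension is offered to its own entry, which retains a script with the smallest sum of positions.

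By induction, the entry $(\Sigma,i)$ holds a least $(\Sigma,i)$-script when it is visited, provided that one exists. Indeed, take a nonempty least script and remove its last move. The rest belongs to an earlier entry, which holds a least script. By Lemma~\ref{lem:exchange}, that stored script can be extended by the removed move, and the extension has position vector at most $u(\Sigma,i)$. So it has exactly this vector, and every other vector has a larger sum.

By Lemma~\ref{lem:exchange}, if some $(\Sigma,0)$-script is successful, then so is the stored one. We return the schedule for the smallest $B$ with a successful script, and report failure if there is none. This is correct by Lemma~\ref{lem:script}.

There are $t^{\Oh(k)}$ candidates $B$ and, by Lemma~\ref{lem:count}, $t^{\Oh(k)}\cdot n$ entries for each. An entry stores a link to its predecessor, its configuration, the counters of $K$, and the skipped jobs. Apart from peeling, a move then takes $(k+t)^{\Oh(1)}$ time. For peeling, let $j_1\prec j_2\prec\cdots$ be the jobs of type $x$. Suppose that $U$ contains the first $r$ of them, and that its other jobs have total processing time $y$. The number of jobs of type $x$ in $\peel_{x,b}(U)$ is the largest $r'\le r$ with
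\[
d_{j_{r'}}-(p_{j_1}+\dots+p_{j_{r'}})<y+b,
\]
or zero if there is none. A precomputed range-minimum tree finds $r'$ in $\Oh(\log n)$ time.
\end{proof}

The parameter $t$ cannot be dropped unless $\mathrm{FPT}=\W1$. The hard instances of~\cite{B+24} have an optimal schedule within distance $k$, so they are hard for permissive search as well.

\paragraph{The Derived Hill Climbing Algorithm.}
A single step may save very little compared with the largest setup time. Still, the number of steps is linear in $n$. The argument is a weight reduction in the spirit of Frank and Tardos~\cite{FT87}, which Ganian et al.~\cite{GHKM26} applied to local search.

\begin{corollary}\label{cor:climb}
Given a feasible schedule, one can compute in $(6k+1)^{t^2}\cdot t^{\Oh(k)}\cdot n^2\log n$ time a feasible schedule that is no longer and has no shorter feasible schedule within insert distance~$k$.
\end{corollary}
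\begin{proof}
As long as some candidate $B<\len(\pi)$ has a successful script, replace $\pi$ by the resulting schedule. By Lemma~\ref{lem:script}, this ends in a local optimum. It remains to bound the number of steps.

View $\ell$ as a vector in $\mathbb R^{t(t-1)}$. The word $w$ of a successful script arises from the word of $\pi$ by deleting at most $k$ letters and adding at most $k$ letters. So $\len(\pi)-\len(w)=a\cdot\ell\ge1$ for an integer vector $a$ with $\|a\|_1\le6k$ that depends only on the two words. Consider the polyhedron of all $z\ge0$ that satisfy the triangle inequalities and $a\cdot z\ge1$ for all integer vectors $a$ with $\|a\|_1\le6k$ and $a\cdot\ell\ge1$. It contains $\ell$, so it has a vertex, and it is closed under multiplication by positive integers. By Cramer's rule, it contains an integer point $\ell'$ whose entries are absolute values of determinants with rows of $1$-norm at most $6k+1$. These entries are at most $(6k+1)^{t^2}$.

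Measured by $\ell'$, the word $w$ is shorter than $\pi$ by at least one. The new schedule is no longer than $w$, since $\ell'$ satisfies the triangle inequality. Hence there are at most $n\cdot(6k+1)^{t^2}$ steps.
\end{proof}

Balzereit et al.\ also asked about maximum tardiness. Since $\pi$ need not be feasible, Theorem~\ref{thm:ls} covers this objective too. Extend all deadlines by $Z$. The algorithm returns a schedule whenever $Z$ is at least the least maximum tardiness $Z^*$ in the neighborhood. Binary search over $Z$ thus yields a schedule with maximum tardiness at most~$Z^*$.

\section{An Approximation Scheme}\label{sec:apx}

We next compete with all schedules instead of the nearby ones.

\begin{theorem}\label{thm:apx}
There is an algorithm that, given an instance of MM and $\varepsilon\in(0,1]$, either returns a schedule that is feasible for $\ell/(1+\varepsilon)$ or correctly reports that no schedule is feasible for $\ell$. If a feasible schedule exists, the returned schedule has length at most $(1+\varepsilon)\cdot\OPT$. The running time is
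\[
n\cdot(\log n)^{(t/\varepsilon)^{\Oh(t)}}\ \le\ f(t,\varepsilon)\cdot n^{1+o(1)}.
\]
If all setup times between distinct types are positive and within a factor $\rho$ of each other, the same can be achieved in $t^{\Oh(t\rho/\varepsilon)}\cdot n\log n$ time.
\end{theorem}

The displayed inequality holds because $(\log n)^y\le2^{y^2}\cdot2^{(\log\log n)^2}$ for all $y$.

\paragraph{Merging Partial Solutions.}
Different plans leave incomparable sets of jobs. The key observation is that one extra tour through the types produces a set that is at least as good as all of them. For $C\subseteq\T$, let $\omega(C,\alpha)$ be a plan with one event $(x,\alpha)$ for each $x\in C$.

\begin{lemma}\label{lem:merge}
Let $V\subseteq J$, and let $\mathcal F$ be a nonempty family of plans whose types lie in $C$ and whose budgets are at least $\alpha$. Let $\sigma^*\in\mathcal F$ minimize $p(\sigma^*(V))$. Then $\omega(C,\alpha)(\sigma^*(V))\subseteq\sigma(V)$ for every $\sigma\in\mathcal F$.
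\end{lemma}
\begin{proof}
A job $j\in V\setminus\sigma(V)$ has its type in $C$ and satisfies $d_j\ge p(\sigma(V))+\alpha\ge p(\sigma^*(V))+\alpha$. So it is $\alpha$-removable from every subset of $\sigma^*(V)$ that contains it, and it does not survive $\omega(C,\alpha)$.
\end{proof}

This suggests cutting the schedule into periods that each contain much more setup time than one tour, trying all possibilities within a period, and merging at its end. Paying a little at regular cuts is familiar from the shifting technique~\cite{HM85}. The difficulty is that a period may contain very many short setups. We handle these by recursion on the set of types.

\paragraph{The Recursion.}
We may assume that $1/\varepsilon$ is an integer. Let $\delta:=\varepsilon/(4t)$ and
\[
\Lambda:=\bigl\{\ell(x,y)\cdot(1+\delta)^i \bigm| x,y\in\T,\ i\in[0,\lceil\log_{1+\delta}n\rceil]\bigr\}.
\]
Note that $0\in\Lambda$. The length of a word $w$ with at most $n$ letters lies between its largest setup and $n$ times this setup. So there is an $L\in\Lambda$ with $L/(1+\delta)\le\len(w)\le L$. We call it a \emph{rounded length} of~$w$.

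A plan $\sigma$ is \emph{$(\gamma,\alpha,L)$-paced} if $\len(\sigma)\le\gamma L$ and $s_r(\sigma)\le\gamma(b_r-\alpha)$ for all $r$. In particular, all its budgets are at least $\alpha$. A word or plan is \emph{over $C$} if all its types lie in $C$. It leads \emph{from $a$ to $z$} if its first type is $a$ and its last type is $z$. Let $\gamma_C:=(1+\delta)^{2|C|-2}$.

\begin{proposition}\label{prop:cover}
There is a procedure $\Cover(C,U,a,z,\alpha,L)$ that, given $C\subseteq\T$, a closed set~$U$, types $a,z\in C$, and numbers $\alpha\ge0$ and $L\ge\ell(a,z)$, returns a family $\mathcal F$ of plans over $C$ from $a$ to $z$ with the following properties.
\begin{enumerate}
\item[a)] Every plan in $\mathcal F$ is $(\gamma_C,\alpha,L)$-paced.
\item[b)] For every word $w$ over $C$ from $a$ to $z$ with at most $n$ letters and $\len(w)\le L$, some $\sigma\in\mathcal F$ satisfies $\sigma(U)\subseteq\plan w\alpha(U)$.
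\item[c)] The call takes $(1+R)\cdot(\log n)^{(t/\varepsilon)^{\Oh(t)}}$ time, where $R:=\max_{\sigma\in\mathcal F}|U\setminus\sigma(U)|$.
\end{enumerate}
\end{proposition}

Applying b) to the word $(a,z)$ shows that $\mathcal F$ is never empty.

\begin{proof}
We use induction on $|C|$. Let $\mu:=\max_{x,y\in C}\ell(x,y)$.

Suppose that $\mu=0$, which includes the case $|C|=1$. Using the budget $\alpha$ throughout, we peel $z$, then peel all types of $C$ in rounds until a round deletes nothing, and finally peel~$a$. We return this single plan. It has length zero and takes $\Oh(t(1+R))$ time. No event over $C$ with budget at least $\alpha$ changes the resulting set $V$. Hence $V=\plan w\alpha(V)\subseteq\plan w\alpha(U)$ for every word $w$ over~$C$.

Now let $\mu=\ell(x,y)>0$. Let $C_1$ consist of the types that can be reached from $x$ within $C$ by setups shorter than $\mu/t$, and let $C_2:=C\setminus C_1$. By the triangle inequality, $y\in C_2$, so both parts are proper subsets of $C$. Every setup from $C_1$ to $C_2$ takes at least $\mu/t$. Set
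\[
D:=\frac{(t+2)\mu}{\delta},\qquad g:=\frac{2t(t+2)}{\delta}+2,\qquad \gamma':=\frac{\gamma_C}{1+\delta}.
\]
A \emph{stretch} of a word is a maximal block of consecutive letters from the same part. A word of length at most $D$ changes from $C_1$ to $C_2$ at most $Dt/\mu$ times. It therefore has at most $g$ stretches.

\medskip\noindent\emph{Short words.}
We first describe a subroutine $\Short(V,a',z',\alpha',L')$ for $0\le L'\le D$. It guesses the stretches. A \emph{pattern} is a sequence of $m\le g$ triples $(a_h,z_h,L_h)$ such that $a_1=a'$ and $z_m=z'$, the types $a_h$ and $z_h$ lie in a common part $C(h)\in\{C_1,C_2\}$, and $\ell(a_h,z_h)\le L_h\in\Lambda$. Its \emph{offsets} are
\[
\alpha_1:=\alpha',\qquad\alpha_{h+1}:=\alpha_h+\frac{L_h}{1+\delta}+\ell(z_h,a_{h+1}),
\]
and we require $\alpha_m+L_m/(1+\delta)\le\alpha'+L'$. For each pattern, the subroutine starts with $V_m:=V$. For $h=m,\dots,1$, it calls $\Cover(C(h),V_h,a_h,z_h,\alpha_h,L_h)$, branches over the returned plans $\sigma_h$, and continues with $V_{h-1}:=\sigma_h(V_h)$. It outputs all concatenations $\sigma_1\circ\dots\circ\sigma_m$ obtained in this way.

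\begin{myclaim}\label{cl:short}
Every output of $\Short(V,a',z',\alpha',L')$ is $(\gamma',\alpha',L')$-paced. For every word $w$ over $C$ from $a'$ to $z'$ with at most $n$ letters and $\len(w)\le L'$, some output $\sigma$ satisfies $\sigma(V)\subseteq\plan w{\alpha'}(V)$.
\end{myclaim}
\begin{claimproof}
We have $\gamma_{C(h)}\le\gamma'/(1+\delta)$, so $\len(\sigma_h)\le\gamma'L_h/(1+\delta)$. Thus the setups before the first event of $\sigma_h$ sum to at most $\gamma'(\alpha_h-\alpha')$. The setups before an event of $\sigma_h$ with budget $b$ then sum to at most $\gamma'(\alpha_h-\alpha')+\gamma'(b-\alpha_h)=\gamma'(b-\alpha')$. The total length is at most $\gamma'(\alpha_m-\alpha')+\gamma'L_m/(1+\delta)\le\gamma'L'$.

Let $w_1,\dots,w_m$ be the stretches of $w$. Their first types, last types, and rounded lengths form a pattern. Since $L_h/(1+\delta)\le\len(w_h)$ for all $h$, the offset $\alpha_h$ is at most the budget of the first letter of $w_h$ in $\plan w{\alpha'}$. By b) for the parts, we can choose $\sigma_m,\dots,\sigma_1$ in turn such that $\sigma_h(V_h)\subseteq\plan{w_h}{\alpha_h}(V_h)$. The claim follows from Lemma~\ref{lem:mono}.
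\end{claimproof}

If $L<D$, then $\Cover$ returns $\Short(U,a,z,\alpha,L)$, and a) and b) follow.

\medskip\noindent\emph{Long words.}
Let $N:=\lfloor L/D\rfloor\ge1$. For each \emph{period} $c\in[0,N]$, let $\alpha^c:=\alpha+cD$ and $L^c:=\min(D,L-cD)$. Period $c$ is \emph{idle} for a set $V$ if no job with type in $C$ is $\alpha^c$-removable from $V$. The procedure works as follows.
\begin{enumerate}
\item Set $V\gets\peel_{z,\alpha+L}(U)$.
\item For $c=N,\dots,1$: If period $c$ is idle for $V$, let $\omega^c$ and $\sigma^c$ be empty. Otherwise, collect the outputs of $\Short(V,a',z',\alpha^c,L^c)$ for all $a',z'\in C$. Choose an output $\sigma^c$ that minimizes $p(\sigma^c(V))$, let $\omega^c:=\omega(C,\alpha^c)$, and set $V\gets\omega^c(\sigma^c(V))$.
\item For each $z'\in C$ and each output $\sigma^0$ of $\Short(V,a,z',\alpha,D)$, return the plan
\[
\sigma^0\circ\omega^1\circ\sigma^1\circ\dots\circ\omega^N\circ\sigma^N\circ(z,\alpha+L).
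\]
\end{enumerate}
The collection in Step~2 is nonempty, by Claim~\ref{cl:short} applied to a word with one letter.

We verify a). A tour $\omega^c$, together with the two setups that enter and leave it, costs at most $(t+1)\mu\le\delta D$. The plans $\sigma^0,\dots,\sigma^{c-1}$ have total length at most $\gamma'cD$. So the setups before an event of $\omega^c$ or $\sigma^c$ with budget $b$ sum to at most
\[
(\gamma'+\delta)\,cD+\gamma'(b-\alpha^c)\le(\gamma'+\delta)(b-\alpha).
\]
The last event has budget $\alpha+L$, and the total length is at most
\[
\gamma'\sum_{c=0}^NL^c+N(t+1)\mu+\mu\le\gamma'L+\delta ND\le(\gamma'+\delta)L.
\]
Since $\gamma'+\delta\le\gamma_C$, this proves a).

We verify b). Let $w^c$ be the possibly empty block of those letters of $w$ whose index $r$ satisfies $cD\le s_r(w)<(c+1)D$. A nonempty block $w^c$ has length at most $L^c$, and its budgets in $\plan w\alpha$ are at least $\alpha^c$. Let $U^c$ be the set left by $\plan w\alpha$ after it has executed the blocks $w^N,\dots,w^c$ on $U$, and let $U^{N+1}:=U$.

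We show that $V\subseteq U^c$ holds after period $c\ge1$, assuming that $V\subseteq U^{c+1}$ held before it. This is clear if $w^c$ is empty. If the period is idle, the events of $w^c$ would not change $V$, so $V\subseteq U^c$ by Lemma~\ref{lem:mono}. Otherwise, Claim~\ref{cl:short} gives a collected plan $\sigma$ with $\sigma(V)\subseteq\plan{w^c}{\alpha^c}(V)\subseteq U^c$, and by Lemma~\ref{lem:merge} the new set $V$ is contained in $\sigma(V)$. Finally, $w^0$ begins with $a$. So Claim~\ref{cl:short} gives a plan $\sigma^0$ in Step~3 with $\sigma^0(V)\subseteq U^0=\plan w\alpha(U)$.

\medskip\noindent\emph{Running time.}
Each plan is stored with its length and its resulting set, and concatenations are stored as links. Here we peel one job at a time. There are at most $\Pi:=(t^2|\Lambda|+1)^g$ patterns over all choices of $a'$ and $z'$. Let $F_1:=1$ and $F_i:=\Pi\cdot F_{i-1}^{\,g}$. If $|C|\le i$, then the calls of $\Short$ for one period produce at most $F_i$ outputs and make at most $gF_i$ recursive calls. In particular, $|\mathcal F|\le F_i$.

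We show that a call with $|C|\le i$ takes at most $S_i\cdot(1+R)$ time, where $S_1=\Oh(t)$ and $S_i=(tgF_i)^{\Oh(1)}\cdot S_{i-1}$. Consider one period, and let $R'$ be the largest number of jobs that one of its outputs deletes from $V$. Recursive calls never return an empty family, so every plan that they return becomes part of an output. Hence each recursive call takes at most $S_{i-1}(1+R')$ time, and the period takes $(tgF_i)^{\Oh(1)}\cdot S_{i-1}(1+R')$ time. This also covers the case $L<D$.

A period $c\ge1$ that is not idle deletes at least one job from $V$. By Lemma~\ref{lem:merge}, it also deletes at least $R'$ jobs. These jobs are deleted by every returned plan. So the terms $1+R'$ of these periods sum to at most $2R$, and period $0$ has $R'\le R$. Idle periods need not be visited: the next period that is not idle is found by comparing $p(V)+\alpha$ with the largest deadline of a job in $V$ with type in $C$ and dividing the difference by~$D$. This proves the bound on $S_i$. Since $F_i\le\Pi^{g^i}$ and $|\Lambda|\le(t/\varepsilon)^{\Oh(1)}\log n$, we get $S_t\le\Pi^{g^{\Oh(t)}}\le(\log n)^{(t/\varepsilon)^{\Oh(t)}}$.
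\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
We sort the jobs and call $\Cover(\T,J,a,z,0,L)$ for all $a,z\in\T$ and all $L\in\Lambda$ with $L\ge\ell(a,z)$. Among the returned plans with $\sigma(J)=\emptyset$, we take a shortest one. If there is none, we report infeasibility. Note that $(1+\delta)\gamma_\T\le e^{\varepsilon/2}\le1+\varepsilon$. By Lemma~\ref{lem:plan}~a), the chosen plan gives a schedule that is feasible for $\ell/(1+\varepsilon)$.

Let $w$ be the word of an optimal schedule. Consider the call for its first type, its last type, and a rounded length $L$. By Lemma~\ref{lem:plan}~b) and Proposition~\ref{prop:cover}, this call returns a plan that empties $J$ and has length at most $\gamma_\T L\le(1+\varepsilon)\cdot\OPT$. The running time follows from Proposition~\ref{prop:cover}~c).

If the setup times are within a factor $\rho$, no recursion is needed. Take $\delta:=\varepsilon/3$. Let $\Short$ output $\plan w{\alpha'}$ for all words $w$ from $a'$ to $z'$ that have length at most $L'$ and no equal adjacent letters. Such words have $\Oh(t\rho/\varepsilon)$ letters. Claim~\ref{cl:short} now holds with $\gamma'=1$. The rest of the analysis is unchanged and gives the factor $(1+\delta)^2\le1+\varepsilon$. Each of the at most $t^2|\Lambda|$ calls takes $t^{\Oh(t\rho/\varepsilon)}\cdot n$ time.
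\end{proof}

When setups only incur costs, no deadline has to be relaxed.

\begin{corollary}
Suppose that a change from type $x$ to type $y$ takes no time but costs $\ell(x,y)$. If all deadlines can be met, then a schedule that meets them and costs at most $1+\varepsilon$ times the optimum can be found within the time bounds of Theorem~\ref{thm:apx}.
\end{corollary}
\begin{proof}
Let $Z:=1+n\cdot\max\ell$. Replace each $p_j$ by $Zp_j$ and each $d_j$ by $Zd_j+Z-1$, and read $\ell$ as setup times. The setups of any schedule sum to at most $Z-1$. So meeting the original deadlines is equivalent to feasibility for $\ell$, and also to feasibility for $\ell/(1+\varepsilon)$. Now apply Theorem~\ref{thm:apx}.
\end{proof}

\section{Hardness for Few Types}\label{sec:hard}

In this section, we show that few types do not make the exact problem easy.

\begin{theorem}\label{thm:hard}
Consider instances of MM in which every processing time and every setup time between distinct types equals one.
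\begin{enumerate}
\item[a)] Deciding whether a feasible schedule exists is \W{s}-hard for every $s\ge1$ when parameterized by~$t$.
\item[b)] Under the ETH, this cannot be decided in $f(t)\cdot n^{o(t)}$ time for any computable~$f$.
\item[c)] Under the ETH, no algorithm with the guarantee of Theorem~\ref{thm:apx} runs in $f(t)\cdot2^{o(1/\varepsilon)}\cdot n^{\Oh(1)}$ time.
\end{enumerate}
\end{theorem}

Intuitively, the jobs of one type that a peeling step leaves behind act as a register. The effect of the next step depends on the other registers only through their sum, and only monotonically. We first show that scheduling instances can run any program of such steps. We then show that these programs, although they appear weak, can search for cliques.

\paragraph{Register Programs.}
A \emph{program} has $t$ registers. Register $x$ holds an integer $y_x\in[0,W]$, initially zero, and $Y_x$ denotes the sum of all other registers. The program is a sequence of instructions of two kinds.
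\begin{itemize}
\item $\mathrm{set}(x,G,\theta)$, where $G\colon[0,tW]\to[0,W]$ is non-decreasing and $\theta\in[0,tW]$: If $Y_x>\theta$, the run fails. Otherwise, $y_x\gets G(Y_x)$.
\item $\mathrm{choose}(x,x',e,e')$, where $x\ne x'$ and $e,e'\in[0,W]$: The pair $(y_x,y_{x'})$ nondeterministically becomes $(e,0)$ or $(0,e')$.
\end{itemize}
The program \emph{accepts} if some run does not fail and ends with all registers zero. To \emph{clear} $x$ means to execute $\mathrm{set}(x,0,tW)$. We require that consecutive instructions write to disjoint sets of registers. This can always be arranged by clearing one dedicated register between any two instructions. The \emph{size} $m$ of a program is the number of set instructions plus twice the number of choose instructions.

\begin{proposition}\label{prop:simulate}
Given a program, one can construct in $(mtW)^{\Oh(1)}$ time an instance of MM with $t$ types, unit processing times, and unit setup times that has a feasible schedule if and only if the program accepts. All its deadlines are at most $n+m-1$.
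\end{proposition}
\begin{proof}
The types are the registers. Let $H:=2(m+tW)$. Each instruction receives, for each register that it writes to, a \emph{key group} of $H$ identical jobs of that type and some \emph{small} jobs of that type. There are $m$ key groups in total. Let $n_h$ and $m_h$ be the numbers of jobs and key groups of the instructions before the $h$th one, and let $A_h:=n_h+m_h$. Each job $j$ of instruction $h$ gets a number $r_j$ as follows.
\begin{itemize}
\item For $\mathrm{set}(x,G,\theta)$, the keys have $r_j:=A_h-\theta$. There are $W$ small jobs. The $v$th of them has $r_j:=A_h+H+v-1-\theta_v$, where $\theta_v$ is the largest $Y$ with $G(Y)\le W-v$, or $-1$ if there is none. These numbers $r_j$ strictly increase with~$v$.
\item For $\mathrm{choose}(x,x',e,e')$, the keys of both groups have $r_j:=A_h-tW$. There are $e$ small jobs of type $x$ and $e'$ small jobs of type $x'$, all with $r_j:=A_h+3H/2$.
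\end{itemize}
Thus $A_h-tW\le r_j<A_{h+1}$ for all jobs of instruction $h$, and $A_{h+1}\ge A_h+H$. Let $n$ be the total number of jobs, $M:=n+m-1$, and $d_j:=M-\max(r_j,0)\ge0$.

A feasible schedule ends by time $M$, so it has at most $m-1$ setups. By Lemma~\ref{lem:plan}, the instance is feasible if and only if $\plan w0(J)=\emptyset$ for some word $w$ with at most $m$ letters and no equal adjacent letters. We consider only such words. During the execution of $\plan w0$, with current set $U$ and current budget $b\in[0,m-1]$, define the \emph{clock}
\[
T:=M-|U|-b=|J\setminus U|+(m-1-b)\ge0.
\]
A job $j\in U$ is removable if and only if $r_j\le T$. The clock never decreases, so an event that deletes one key deletes its whole group.

\begin{myclaim}\label{cl:order}
No job of an instruction after $h$ is deleted while a key group of instruction $h$ is untouched. If $\plan w0(J)=\emptyset$, then $w$ has exactly $m$ letters, each event deletes exactly one key group, and the groups are deleted in the order of their instructions.
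\end{myclaim}
\begin{claimproof}
Consider the first deletion of a job $j$ of an instruction after $h$. If a key group of $h$ were untouched, we would have $T\le n_{h+1}-H+m-1<A_{h+1}-tW\le r_j$, which is impossible. Key groups of the same instruction, or of consecutive instructions, have different types. So if all $m$ groups are deleted, they are deleted in the stated order by $m$ distinct events.
\end{claimproof}

Hence we may restrict ourselves to words whose events, in order of execution, have the types of the key groups of the instructions $1,2,\dots$ in turn. The only freedom is the order of the two events of a choose instruction. Executing $x$ first corresponds to the outcome $(e,0)$, and executing $x'$ first corresponds to $(0,e')$. In this way, each such word describes a run, and each run is described by such a word.

\begin{myclaim}\label{cl:sim}
Suppose that the run has not failed before instruction $h$. Then, before the events of $h$, the set $U$ consists of all jobs of the instructions $h,h+1,\dots$ and, for each register $x$, of exactly $y_x$ small jobs of type $x$ from earlier instructions. If the run fails at instruction $h$, then $\plan w0(J)\ne\emptyset$.
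\end{myclaim}
\begin{claimproof}
We use induction on $h$. The description of $U$ holds for $h=1$. Suppose that it holds for $h$. The first event of $h$ has budget $m-1-m_h$, so it starts with $T=A_h-\sum_xy_x\ge A_h-tW$.

The events of $h$ delete no job of a later instruction: the jobs of instruction $h+1$ have other types, and Claim~\ref{cl:order} excludes the rest. Let $x$ be the type of an event of $h$. The old small jobs of type $x$ belong to instructions before $h-1$, so they have $r_j<A_{h-1}\le A_h-H$. The event deletes them first. It then considers the keys, and then the new small jobs.

For $\mathrm{set}(x,G,\theta)$, the clock equals $A_h-Y_x$ once the old jobs are gone. So the keys are deleted if and only if $Y_x\le\theta$. If they are not, then $\plan w0(J)\neq\emptyset$ by Claim~\ref{cl:order}. If they are, the clock equals $A_h-Y_x+H+v-1$ when the $v$th small job is considered. This job is removable if and only if $Y_x\le\theta_v$, that is, if and only if $v\le W-G(Y_x)$. Exactly $G(Y_x)$ small jobs remain.

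For a choose instruction, both key groups are removable from the start. After the first event has deleted its keys, $T\le A_h+H$, so all its new small jobs remain. After the second event has deleted its keys, $T\ge A_h-tW+2H\ge A_h+3H/2$, so all its small jobs are deleted. This matches the chosen outcome.
\end{claimproof}

Applying Claim~\ref{cl:sim} up to the end of the program shows that $\plan w0(J)=\emptyset$ if and only if the run does not fail and ends with all registers zero.
\end{proof}

\paragraph{Searching for Cliques.}
We reduce from the following problem, which is \W{s}-hard in $k$ for every $s$ by a result of Bodlaender et al.~\cite[Theorem~3.5 and Lemma~2.2]{BGNS21}.

\prob{Chained Multicolored Clique}{A graph $(V,E)$ and a partition of $V$ into classes $V_{i,c}$ with \emph{layer} $i\in[1,r]$ and \emph{color} $c\in[1,k]$.}{Question}{Can one select a vertex from each class so that any two selected vertices whose layers differ by at most one are adjacent?}

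For $r=1$, this is \textsc{Multicolored Clique}. Under the ETH, it has no $f(k)\cdot|V|^{o(k)}$-time algorithm~\cite{CHKX06,C+15}. Nor is there a constant $c$ such that it is solvable in $\Oh(|V|^c)$ time for every fixed $k$. This follows from the same standard reduction, which splits a $\nu$-vertex instance of \textsc{3-Coloring} into $k$ parts and creates at most $k\cdot3^{\lceil\nu/k\rceil}$ vertices.

\begin{proposition}\label{prop:program}
Given an instance of \textsc{Chained Multicolored Clique}, one can construct in polynomial time a program with $t=\Oh(k)$, $W=|V|^{\Oh(1)}$, and $m=\Oh(rk^2\log|V|)$ that accepts if and only if the instance is a yes-instance.
\end{proposition}
\begin{proof}
Let $N$ be the least power of two with $N\ge\max(2,|V|,|E|)$, and let $Q:=2N^2$. We store numbers so that they are invisible in the sum of the registers, and reveal one number at a time.

A \emph{cell} with \emph{range} $R\le N$ and \emph{strength} $\lambda$ stores a value $v\in[0,R-1]$ in three registers as
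\[
\bigl(Q\lambda v,\quad Q(\lambda-1)\bar v,\quad Q\bar v\bigr),\qquad\text{where }\bar v:=R-1-v.
\]
Their sum $Q\lambda(R-1)$ does not depend on $v$. Besides the cells, there are four \emph{scratch} registers, whose sum will always be less than $Q$. Unused registers hold zero. At each point of the program, the roles of the registers and all ranges and strengths are the same in every run. We build three operations.

\medskip\noindent\emph{Flipping a cell.}
Let $\lambda\ge2$, and let $g$ be a non-decreasing function.
\begin{enumerate}
\item Clear the third register of the cell. The other two sum to $Q(\lambda-1)(R-1)+Qv$.
\item Optionally write $g(v)$ to an empty scratch register. Then write $Q(\lambda-2)v$ and $Qv$ to two unused registers.
\item Clear the first register of the cell.
\end{enumerate}
Before each write in Step~2, the sum of all registers is $Y=c_0+c_1Qv+\xi$. Here $c_0$ and $c_1\in\{1,\lambda-1\}$ are known constants, and $\xi\in[0,Q-1]$ is the sum of the scratch registers. So $v=\lfloor(Y-c_0)/(c_1Q)\rfloor$. Truncated to $[0,R-1]$, this is a non-decreasing function of $Y$. Each write is therefore a single set instruction with $\theta=tW$. The flip leaves the registers $(Q(\lambda-1)\bar v,\ Q(\lambda-2)v,\ Qv)$, which form a cell of strength $\lambda-1$ that stores $\bar v$. Two flips restore the value~$v$.

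\medskip\noindent\emph{Guessing a value.}
Three zero registers form a cell with range one and any desired strength. To double the range of a cell, perform Step~1 of a flip. Then apply a choose instruction with $e=Q\lambda R$ and $e'=Q(\lambda-1)R$ to two unused registers $x$ and $x'$. Let $v':=v+R$ for the outcome $(e,0)$, and $v':=v$ for the outcome $(0,e')$. The first register of the cell and $x$ now sum to $Q\lambda v'$. The second register and $x'$ sum to $Q(\lambda-1)(2R-1-v')$.

If we treat each of these two pairs as one register, this is the situation after Step~1 of a flip for a cell with range $2R$ that stores $v'$. We complete this flip and flip once more. This clears both pairs and leaves an ordinary cell that stores $v'$. After $\log N$ doublings, the cell stores an arbitrary, nondeterministically chosen value in $[0,N-1]$.

\medskip\noindent\emph{Comparing two cells.}
Let two cells with range $N$ store $v$ and $v'$, and let $\varphi,\psi\colon[0,N-1]\to[0,N-1]$ be arbitrary functions. We test whether $\varphi(v)\le\psi(v')$. Flip the first cell twice, writing first $\varphi(v)+Nv$ and then $N\bar v$ to scratch registers. Each of these is a non-decreasing function of the value stored at that moment, and their sum is $\varphi(v)+N(N-1)$. Do the same for the second cell with the function $N-1-\psi$. The scratch registers now sum to
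\[
\varphi(v)-\psi(v')+(2N+1)(N-1)\le2N^2-2<Q.
\]
The cells contribute a known constant to the sum of all registers. So one set instruction on an unused register, with $G=0$ and a suitable $\theta$, fails exactly if $\varphi(v)>\psi(v')$. Afterwards, we clear the scratch registers. Two comparisons test equality.

\medskip\noindent\emph{The program.}
Call two distinct classes \emph{linked} if their layers differ by at most one. We may assume that every class is nonempty and that there is an edge between any two linked classes, since otherwise we have a no-instance. Number the vertices with distinct elements of $[0,N-1]$. Fix a surjection from $[0,N-1]$ onto each class, and onto the edge set between each two linked classes. For $i=1,\dots,r$, the program does the following.
\begin{enumerate}
\item For each class of layer $i$, it guesses a cell and thereby selects a vertex.
\item For each pair of linked classes whose larger layer is $i$, it guesses a cell and thereby selects an edge between them. It tests that the numbers of the two endpoints equal the numbers of the two selected vertices. Then it clears this cell.
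\item It clears the cells of layer $i-1$, if $i>1$.
\end{enumerate}
Finally, it clears all registers. A run avoids failure if and only if all selected edges join the selected vertices. So the program accepts exactly the yes-instances.

At most $2k+1$ cells exist at any time, so $t=6k+\Oh(1)$ registers suffice. Each cell is flipped $\Oh(k+\log N)$ times. Hence some initial strength $\lambda_0=\Oh(k+\log N)$ keeps all strengths at least two, and we can take $W:=Q\lambda_0N$. The program guesses $\Oh(rk^2)$ cells and makes $\Oh(rk^2)$ comparisons, so its size is $\Oh(rk^2\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Propositions~\ref{prop:simulate} and~\ref{prop:program} give a polynomial-time reduction from \textsc{Chained Multicolored Clique} with $t=\Oh(k)$. This proves a), and the case $r=1$ proves~b).

For c), let $r=1$ and $\varepsilon:=1/m$. Consider a schedule $\pi$ that is feasible for $\ell/(1+\varepsilon)$. All deadlines are at most $n+m-1$, so $\len(\pi)/(1+\varepsilon)\le m-1$. Restoring the original setup times delays each job by at most $\varepsilon\cdot\len(\pi)/(1+\varepsilon)\le\varepsilon(m-1)<1$. The resulting completion times and the deadlines are integers, so $\pi$ is feasible for $\ell$. An algorithm as in c) thus decides the clique instance. For fixed $k$, we have $1/\varepsilon=\Oh(\log|V|)$, so it takes $\Oh(|V|^c)$ time with $c$ independent of $k$. This contradicts the ETH.
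\end{proof}

\section{Conclusion}

We studied what a small number of product types buys in single-machine scheduling with deadlines and family setup times. Under the ETH, exact optimization needs an exponent that grows linearly with the number of types. Permissive search of the insert and swap neighborhoods takes almost linear time for fixed radius and a fixed number of types. So does approximation to any fixed accuracy, if the setups are slightly sped up.

Several questions remain. For general setup mappings, our function $f(t,\varepsilon)$ is doubly exponential in $t$. Is $2^{(t/\varepsilon)^{\Oh(1)}}\cdot n^{\Oh(1)}$ time possible, as it is when the setup times are within a constant factor of each other? Does Theorem~\ref{thm:ls} extend to total tardiness, where peeling no longer applies? Finally, our results are theoretical, and we have not optimized the constants in the exponents. The algorithm of Theorem~\ref{thm:ls} creates only those signatures that actually occur. It would be interesting to learn which radii it can handle on the industrial setup matrix of~\cite{B+24}.

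\end{document}
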